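# Disjunctive convex hulls without boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perspective formulation of Ceria and Soares describes the closed convex hull of $p$ closed convex sets in $\mathbb R^n$ when their union is bounded below or above, and it may fail otherwise. We give a formulation that is exact for all semialgebraic closed convex sets, whether bounded, unbounded or empty. It consists of linear constraints and one closed convex constraint for each original one, namely the supremum of its perspective along a curve of fixed growth. Faster growth covers sets defined with exponentials and logarithms, and growth depending on the family covers arbitrary closed convex sets. Each set receives $\sum_{j=1}^{p-1}\max\{n-j,0\}$ direction vectors, the least possible number for formulations of this form. For convex polynomial constraints we also obtain a system without suprema.

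## 1. Introduction

The convex hull of finitely many convex sets has a well-known algebraic description when the sets are compact or polyhedral. This article concerns the remaining case. Let

$$P\equiv\operatorname{cl\,conv}(K),\qquad K\equiv\bigcup_{i=1}^pK^i,\qquad K^i\equiv\{x\in\mathbb R^n:G^i(x)\le0\},\tag{1}$$

where each $G^i$ is a nonempty finite list of closed proper convex functions, and let $I\equiv\{i:K^i\ne\emptyset\}$. Such sets arise as relaxations of disjunctive convex programs and in the generation of cutting planes.

Write $\hat G$ for the closure of the perspective of $G$. Ceria and Soares [5, Theorem 1] proved that, if $K$ is bounded below or above, then $P$ is the projection of the system

$$x=\sum_{i\in I}x^i,\qquad \sum_{i\in I}\lambda_i=1,\qquad \hat G^i(\lambda_i,x^i)\le0,\quad i\in I.\tag{2}$$

This system is closed and convex. It is also *separable*: each nonlinear constraint involves a single set, and the sets interact only through linear equations.

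A remark following that theorem discards the boundedness assumption on the ground that the projection of a closed set is closed. The remark is incorrect. For

$$K^1=\{x\in\mathbb R^2_+:x_1x_2\ge1\},\qquad K^2=\{x\in\mathbb R^2:x_1=1\},\tag{3}$$

we have $P=\{x:x_1\ge0\}$, whereas (2) yields $\{x:x_1>0\}$.

In this paper we construct a closed, convex and separable system that needs no boundedness assumption, no constraint qualification and no knowledge of $I$. Instead of placing one point in each perspective cone, we place there a curve determined by finitely many variables. The growth of the curve is prescribed by a function $\varphi$. The choice $\varphi(t)=e^t$ works for all semialgebraic sets, and every family of closed convex sets admits some choice. We also determine exactly how many terms the curves need in the worst case.

Our work extends [5] and the theorem of Balas [1], by which (2) is exact for all polyhedra. Rockafellar [16, Theorem 9.8] gives exactness under a condition on the recession cones. Helton and Nie [9] note that their semidefinite version of (2) captures an unbounded hull only up to its boundary. Lubin, Vielma and Zadik [14] formulate the union of unbounded sets, rather than its closed hull. For semidefinite representable sets, closures are already known to be representable, see Gouveia and Netzer [8]. The exact duals of Ramana [15] and, for second-order cones, of Hu [10] are related.

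The closest general result is due to Liu and Pataki [11, Theorem 4(2)], who use facial reduction [4] to describe the closure of a linear image of any closed convex cone. Applied to (1), their description is separable, but it uses cones that are not closed [11, Lemma 1], and the bounds on its depth in [11, 13] grow linearly with $p$. Our Proposition 1 is facial reduction in dual form, and what is new in it is the sharp number of steps, never more than $n(n-1)/2$. Approaching a cone along several directions with successively larger coefficients is an idea found in Lourenço, Muramatsu and Tsuchiya [12]. We show that the growth of these coefficients can be fixed in advance, and this is what produces closed convex constraints.

The rest of the paper is arranged as follows. Sect. 2 contains the characterization of $P$. Sect. 3 gives a finite system for convex polynomials. Sect. 4 proves lower bounds and two impossibility results, and Sect. 5 concludes. The growth estimates are proved in the appendix.

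We use the Euclidean norm unless another is indicated. For a nonempty closed convex set $D$, we denote its recession cone by $D_\infty$ and its lineality space by $\operatorname{lin}D$. The closed cone generated by $\{1\}\times D$ is $C(D)$, and $H\equiv\{0\}\times\mathbb R^n$. For a closed proper convex function $g$, the closed sublinear function $\hat g(\lambda,x)$ equals $\lambda g(x/\lambda)$ if $\lambda>0$, the recession function $g'_\infty(x)$ if $\lambda=0$, and $+\infty$ if $\lambda<0$. If $K^i\neq\emptyset$, then $C(K^i)=\{\hat G^i\le0\}$, see [16, Sect. 8]. If $K^i=\emptyset$, then $\hat G^i(\lambda,x)\le0$ forces $\lambda=0$. In both cases $\hat G^i(0,0)=0$.

## 2. Higher-dimensional characterization

Let $\ell=n-1$ or, if one is known, let $\ell$ be any integer upper bound on $\dim\operatorname{lin}P$. Define

$$r\equiv\sum_{j=0}^{p-2}\max\{\ell-j,0\}.\tag{4}$$

With $\ell=n-1$, we have $r=n-1$ for two sets and $r=n(n-1)/2$ for every $p\ge n$.

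System (2) says that $(1,x)\in\sum_{i\in I}C(K^i)$. We first show that $r$ rounds of enlarging these cones supply all the missing points.

**Proposition 1.** *Assume $I\neq\emptyset$ and put $C^i_0\equiv C(K^i)$ for $i\in I$. There are vectors $e^i_k$ and cones $C^i_{k+1}$, $0\le k<r$, with*

$$e^i_k\in C^i_k\cap H,\qquad\sum_{i\in I}e^i_k=0,\qquad C^i_{k+1}=\operatorname{cl}(C^i_k+\mathbb Re^i_k),\tag{5}$$

*such that $P=\{x:(1,x)\in\sum_{i\in I}C^i_r\}$.*

*Proof.* All indices $i,j$ range over $I$. Given the cones $C^i_k\subseteq C(P)$, let $Z_k$ be the convex cone of tuples $(z^i)$ with $z^i\in C^i_k$ and $\sum z^i=0$. Take $(e^i_k)\in\operatorname{ri}Z_k$ and define $C^i_{k+1}$ by (5). Since $-e^i_k=\sum_{j\ne i}e^j_k$, we have $\pm e^i_k\in C(P)$. Hence $e^i_k\in H$ and $C^i_{k+1}\subseteq C(P)$, and the construction continues for all $k\geq 0$.

The cones $S_k\equiv\sum_iC^i_k$ increase with $k$. They contain $\{1\}\times\operatorname{conv}K$ and lie in $C(P)$, so $\operatorname{cl}S_k=C(P)$. If $P=\mathbb R^n$, then $\operatorname{conv}K=\mathbb R^n$ and we are done. Otherwise $\dim\operatorname{lin}P\le\ell$, and it suffices to show that $S_k$ is closed for some $k\le r$.

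Consider the subspaces

$$A_k\equiv S_k\cap(-S_k),\qquad V^i_k\equiv\operatorname{span}(C^i_k\cap A_k),\qquad V^i_{-1}\equiv\{0\}.$$

They increase with $k$, and $\dim A_k\le\ell$. If $a\in A_k$ is written as $\sum c^i$ with $c^i\in C^i_k$, then $-c^i=-a+\sum_{j\ne i}c^j\in S_k$, so $c^i\in A_k$. Therefore

$$\sum_iV^i_k=A_k,\qquad Z_k\subseteq\prod_iV^i_k.\tag{6}$$

We claim that also

$$V^i_k\subseteq C^i_{k+1}.\tag{7}$$

Let $f\in C^i_k\cap A_k$ and write $-f=\sum c^j$ with $c^j\in C^j_k$. Replacing $c^i$ by $c^i+f$ gives a tuple in $Z_k$. By the choice of a relative interior point, $e^i_k-\epsilon(c^i+f)\in C^i_k$ for some $\epsilon>0$. Adding $\epsilon c^i$ shows that $-f\in C^i_k+\mathbb Re^i_k$, which proves (7).

Call $i$ *active* at stage $k$ if $C^i_{k+1}\ne C^i_k$. By (6) and (7), $i$ is inactive exactly when $V^i_k\subseteq C^i_k$. If no index is active at stage $k$, every tuple in $Z_k$ thus has its components in the lineality spaces of the $C^i_k$. A sum of closed convex cones with this property is closed [16, Corollary 9.1.3]. It remains to prove that, if each of the stages $0,\dots,R-1$ has an active index, then $R\le r$.

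If $i$ is active at stage $k$, then $e^i_k\in V^i_k\setminus V^i_{k-1}$, because $V^i_{k-1}\subseteq C^i_k$. Thus $\dim V^i_k>\dim V^i_{k-1}$. For the same reason, the space of zero-sum tuples in $\prod_iV^i_k$ grows strictly at each stage $k<R$. Computing its dimension from (6), we obtain

$$k+1\le\sum_i\dim V^i_k-\dim A_k,\qquad 0\le k<R.\tag{8}$$

Divide the stages $0,\dots,R-1$ into *phases*, the maximal intervals on which $A_k$ is constant. If $A_k=A_{k-1}$ and $i$ is inactive at stage $k-1$, then $C^i_k=C^i_{k-1}$ and $V^i_k=V^i_{k-1}$, so $i$ remains inactive. Hence an index that is active at the last stage of a phase is active throughout the phase. Choose one such index as the *owner* of the phase.

For an owner $i$, let $\kappa_i$ be the last stage it owns, and put $a_i\equiv\dim A_{\kappa_i}$. The $a_i$ are distinct integers in $[1,\ell]$. For $-1\le\kappa\le\kappa_i$, the index $i$ owns at most $a_i-\dim V^i_\kappa$ stages after $\kappa$.

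If some index owns no phase, we take $\kappa=-1$ and get $R\le\sum a_i$, a sum of at most $p-1$ terms. Otherwise, let $h$ be the index with the smallest $\kappa_h$ and take $\kappa=\kappa_h$. Since $V^h_\kappa\subseteq A_\kappa$, inequality (8) gives $\kappa+1\le\sum_{i\ne h}\dim V^i_\kappa$. Hence

$$R\le\kappa+1+\sum_{i\ne h}\big(a_i-\dim V^i_\kappa\big)\le\sum_{i\ne h}a_i.$$

In both cases $R$ is bounded by a sum of at most $p-1$ distinct integers in $[1,\ell]$, and so $R\le r$. ∎

The cone $C^i_r$ depends on all the sets, so Proposition 1 is not yet a separable description. To return to the original cones we measure how fast an enlargement is reached. For a closed convex cone $C$, a vector $e\in C$ and $t\ge1$, let $\theta_{C,e}(t)$ be the least $T\ge0$ such that

$$\operatorname{dist}(z+Te,C)\le1\quad\text{for all }z\in\operatorname{cl}(C+\mathbb Re)\text{ with }\|z\|\le t.\tag{9}$$

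For each such $z$ the distance is nonincreasing in $T$ and tends to zero. By compactness $\theta_{C,e}(t)$ is finite. It is nondecreasing in $t$, and (9) holds for every $T\ge\theta_{C,e}(t)$.

A *scale* is a function $\varphi$ on $[1,\infty)$ with $\varphi(t)\ge t$ and $\varphi(t)/t\to\infty$. Its iterates are $\varphi_0(t)\equiv t$ and $\varphi_k\equiv\varphi\circ\varphi_{k-1}$. We write $\theta=O(\varphi)$ if $\theta\le c\varphi$ on $[1,\infty)$ for some constant $c$.

**Proposition 2.** *Let $C_0$ be a closed convex cone and $\varphi$ a scale. For $0\le k<r$, let $e_k\in C_k$ and $C_{k+1}=\operatorname{cl}(C_k+\mathbb Re_k)$, and assume $\theta_{C_k,e_k}=O(\varphi)$. Let $y\in C_r$ and $w\in\operatorname{ri}C_0$. If the positive numbers $c_1,\dots,c_r,\rho$ are chosen in this order, each large enough given the preceding ones, then*

$$\rho w+ty+\sum_{k=1}^rc_k\varphi_k(t)\,e_{r-k}\in C_0\qquad\text{for all }t\ge1.$$

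*Proof.* Fix $c$ with $\theta_{C_k,e_k}\le c\varphi$ for all $k$. Put $z_0(t)\equiv ty$ and $z_k(t)\equiv z_{k-1}(t)+c_k\varphi_k(t)e_{r-k}$. Since $\varphi_{k-1}\le\varphi_k$, we have $\|z_k(t)\|\le b_k\varphi_k(t)$ for a constant $b_k>0$ that is determined once $c_1,\dots,c_k$ are chosen. We show by induction that, if $c_k\ge cb_{k-1}$ for every $k$, then

$$\operatorname{dist}(z_k(t),C_{r-k})\le b_0+\dots+b_{k-1}.$$

For $k=0$ the distance is zero. For $k\ge1$, let $z'$ be the projection of $z_{k-1}(t)$ onto the cone $C_{r-k+1}$, so that $\|z'\|\le b_{k-1}\varphi_{k-1}(t)$. Apply (9) to $z'/b_{k-1}$ with

$$T=c_k\varphi_k(t)/b_{k-1}\ge c\,\varphi(\varphi_{k-1}(t)).$$

This gives $\operatorname{dist}(z'+c_k\varphi_k(t)e_{r-k},C_{r-k})\le b_{k-1}$, and the triangle inequality completes the induction.

Thus $z_r(t)$ stays within a fixed distance $b$ of $C_0$. It also lies in $\operatorname{span}C_0$, as do all the $C_k$. For large $\rho$, the cone $C_0$ contains the ball of radius $b$ about $\rho w$ in $\operatorname{span}C_0$. Then $\rho w+z_r(t)\in C_0$. ∎

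The hypothesis of Proposition 2 can be checked for each set separately.

**Definition 1.** *A scale $\varphi$ suits a nonempty closed convex set $D$ if $\theta_{C_k,e_k}=O(\varphi)$ at every step of every finite sequence with $C_0=C(D)$, $e_k\in C_k\cap H$ and $C_{k+1}=\operatorname{cl}(C_k+\mathbb Re_k)$. The constants may depend on the sequence.*

**Proposition 3.** *Let $D\subseteq\mathbb R^n$ be nonempty, closed and convex.*

1. *If $D$ is defined by a linear matrix inequality, then $t^2$ suits $D$.*
2. *If $D$ is defined by finitely many convex polynomial inequalities of degree at most $\delta$, where $\delta\ge2$, then $t^\delta$ suits $D$. Moreover, for $e\in C(D)\cap H$ we have $\operatorname{cl}(C(D)+\mathbb Re)=C(D')$, where $D'$ is obtained by deleting the inequalities $g\le0$ with $\hat g(e)<0$.*
3. *If $D$ is semialgebraic, then $t^N$ suits $D$, where $N$ depends only on $n$ and on the number and degrees of the polynomials describing $D$. In particular, $e^t$ suits $D$.*
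4. *If $D$ is definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with the exponential and the restricted analytic functions, then the $\lceil t\rceil$-fold exponential of $t$ suits $D$.*

The proof is in the appendix. We now define the function that takes the place of the perspective. For a closed proper convex function $g$, let

$$g^\varphi(\lambda,x,\mu,v,d^1,\dots,d^r)\equiv\sup_{t\ge1}\ \hat g\Big(\mu+t\lambda,\ v+tx+\sum_{k=1}^r\varphi_k(t)\,d^k\Big).\tag{10}$$

As a supremum of closed sublinear functions, $g^\varphi$ is closed and sublinear. It depends only on $g$, $\varphi$ and $r$. For a vector mapping we apply (10) to each component.

**Theorem 1.** *Let $P$ be given by (1), where any of the sets may be unbounded or empty, and let $r$ be given by (4). Let $\varphi$ be a scale that suits every nonempty $K^i$, for instance $\varphi(t)=e^t$ if the sets are semialgebraic. Then $x\in P$ if and only if the following system is feasible:*

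$$x=\sum_{i=1}^px^i,\qquad\sum_{i=1}^p\lambda_i=1,\qquad\sum_{i=1}^pd^{ik}=0,\quad k=1,\dots,r,\tag{11}$$

$$\lambda_i\ge0,\qquad\|(\lambda_i,x^i,d^{i1},\dots,d^{ir})\|_\infty\le\mu_i,\quad i=1,\dots,p,\tag{12}$$

$$(G^i)^\varphi(\lambda_i,x^i,\mu_i,v^i,d^{i1},\dots,d^{ir})\le0,\quad i=1,\dots,p.\tag{13}$$

*For an arbitrary family of closed convex sets there is a scale $\psi$, depending on the family, such that the same conclusion holds for every scale $\varphi$ with $\psi=O(\varphi)$.*

*Proof.* Suppose that the system is feasible, with any scale. If $i\notin I$, then (13) forces $\mu_i+t\lambda_i=0$ for all $t\ge1$. So $\mu_i=0$, and by (12) the variables $\lambda_i,x^i,d^{ik}$ vanish. In particular $I\ne\emptyset$. If $i\in I$, then (13) says that

$$\Big(\mu_i+t\lambda_i,\ v^i+tx^i+\sum_{k=1}^r\varphi_k(t)d^{ik}\Big)\in C(K^i)\qquad\text{for all }t\ge1.\tag{14}$$

Summing over $I$ and using (11) gives $\sum_{i\in I}(\mu_i,v^i)+t(1,x)\in C(P)$. Dividing by $t$ and letting $t\to\infty$, we find $(1,x)\in C(P)$. Hence $x\in P$.

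Conversely, let $x\in P$. By Proposition 1, $(1,x)=\sum_{i\in I}(\lambda_i,x^i)$ with $(\lambda_i,x^i)\in C^i_r$, and $\lambda_i\geq 0$ because $C^i_r\subseteq C(P)$. Choose $w^i\in\operatorname{ri}C(K^i)$, which has a positive first coordinate. Apply Proposition 2 to all $i\in I$ at once, with common values of $c_1,\dots,c_r,\rho$, and put

$$(0,d^{ik})\equiv c_ke^i_{r-k},\qquad(\mu_i,v^i)\equiv\rho w^i.$$

Set all variables with $i\notin I$ to zero. Then (11) follows from (5), and (13) from Proposition 2. Condition (12) holds for large $\rho$.

For the last statement, note that the vectors in Proposition 1 do not depend on $x$. We may therefore take for $\psi$ the maximum of $t^2$ and the finitely many functions $\theta_{C^i_k,e^i_k}$. ∎

If $K$ is bounded below or above, then $P$ contains no line and we may take $\ell=r=0$. No scale then appears, and eliminating $(\mu_i,v^i)$ leaves exactly (2). Thus the theorem of Ceria and Soares is contained in the case $\ell=0$ of Theorem 1.

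In example (3) we have $r=1$, and we may take $\varphi(t)=t^2$. The missing point $0$ is recovered from the curves $(1+t,\,4,\,t^2)\in C(K^1)$ and $(1,\,1,\,-t^2)\in C(K^2)$.

## 3. A finite system for convex polynomials

When the constraints are convex polynomials, the supremum in (10) can be avoided. To each component $g$ of each $G^i$ we attach its own variables $s_0,\dots,s_r\ge0$, with $s_r=0$, and the constraints

$$\begin{aligned}\hat g(\lambda_i+s_0,x^i)&\le(1+g(0))\,s_0,\\ \hat g(s_k,d^{ik})+s_{k-1}&\le(1+g(0))\,s_k,\qquad k=1,\dots,r.\end{aligned}\tag{15}$$

We number these constraints $0,\dots,r$. As in Ramana's dual [15], each level allows the next one to be relaxed.

**Theorem 2.** *Let $P$ be given by (1), let $r$ be given by (4), and assume that all components of all $G^i$ are convex polynomials. Then $x\in P$ if and only if the system formed by (11), (12), (15) and $\hat G^i(\mu_i,v^i)\le0$, $i=1,\dots,p$, is feasible.*

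*Proof.* Take a solution. As before, $\mu_i,\lambda_i,x^i,d^{ik}$ vanish for $i\notin I$. For $i\in I$, let $D^i_k\supseteq K^i$ be the set defined by those components of $G^i$ for which $s_k=\dots=s_r=0$. We show by downward induction on $k$ that $D^i_k\subseteq P$ for all $i\in I$. This holds for $D^i_r=K^i$.

Assume it for some $k\ge1$. Every component defining $D^i_k$ satisfies $g'_\infty(d^{ik})\le-s_{k-1}\le0$. So $d^{ik}\in(D^i_k)_\infty\subseteq P_\infty$ for all $i\in I$, and by (11) also $-d^{ik}\in P_\infty$. Let $z\in D^i_{k-1}$. For the components defining $D^i_k$ and for $\tau\ge0$ we have

$$g(z+\tau d^{ik})\le g(z)-\tau s_{k-1}.$$

Here either $s_{k-1}>0$ or $g(z)\le0$. Thus $z+\tau d^{ik}\in D^i_k\subseteq P$ for large $\tau$, and so $z\in P$. This completes the induction. Constraint $0$ now gives $(\lambda_i,x^i)\in C(D^i_0)\subseteq C(P)$, and summing yields $x\in P$.

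Conversely, let $x\in P$. Take $(\lambda_i,x^i)\in C^i_r$ from Proposition 1, put $(0,d^{ik})\equiv c_ke^i_{r-k}$ with $c_k>0$, and set the variables with $i\notin I$ to zero. By Proposition 3(2), each enlargement deletes some of the constraints. A component that is never deleted satisfies (15) with $s=0$.

Suppose that $g$ is deleted by $e^i_{r-h}$, where $1\le h\le r$, and set its variables $s_k$ to zero for $k\ge h$. Its constraints numbered $k>h$ hold, because $g$ is among the inequalities defining $C^i_{r-k}$. Constraint $h$ reads $c_h\hat g(e^i_{r-h})+s_{h-1}\le0$, and it holds for large $c_h$. A constraint numbered $k<h$ holds for large $s_k$, since for fixed $(\lambda,z)$

$$\hat g(\lambda+s,z)-(1+g(0))s=-s+o(s)\qquad(s\to\infty).$$

We may therefore choose $s_0,c_1,s_1,\dots,s_{r-1},c_r$ in this order, for all components simultaneously. Finally, take $(\mu_i,v^i)\in C(K^i)$ with $\mu_i$ large. ∎

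This system has $r+2$ perspective constraints for each original constraint, whatever the degrees.

## 4. Lower bounds

In this section $\ell=n-1$. We first show that the number $r$ is exact. We then show that a quadratic number of linking equations, against $n+1$ in (2), is unavoidable in any separable description that depends semialgebraically on the data. Both proofs use the familiar repeated-squaring sets

$$T_j\equiv\{u\in\mathbb R^j:u_1\ge0,\ u_{m+1}\ge u_m^2\text{ for }1\le m<j\}.$$

**Theorem 3.** *For all $n,p\ge2$ there are $p$ nonempty sets in $\mathbb R^n$, each defined by a linear matrix inequality, such that (11)–(13) with fewer than $r=\sum_{j=1}^{p-1}\max\{n-j,0\}$ direction vectors per set misses a point of $P$, whatever the scale.*

*Proof.* Write $x=(x_0,\dots,x_{n-1})$ and $b\equiv\max\{1,n-p+1\}$, so that $r=b+\dots+(n-1)$. Consider the sets

$$\begin{aligned}F&\equiv\{x:x_0=1,\ x_m=0\text{ for }m>b\},\\ B^j&\equiv\{x:x_0=1,\ (x_1,\dots,x_j)\in T_j,\ x_1\ge x_{j+1}^2,\ x_m=0\text{ for }m>j+1\},\quad b\le j\le n-2,\\ B^{n-1}&\equiv\{x:x_0\ge0,\ x_0x_1\ge1,\ (x_1,\dots,x_{n-1})\in T_{n-1}\}.\end{aligned}$$

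There are $\min\{n,p\}$ of them. If $p>n$, we repeat $F$.

Because of $F$, the space $\operatorname{lin}P$ contains the coordinate directions $1,\dots,b$. If it contains the directions $1,\dots,j$, where $b\le j\le n-2$, then it contains direction $j+1$, since $x_{j+1}$ takes every value on $B^j$. So it contains the directions $1,\dots,n-1$. As $x_0$ takes every positive value on $B^{n-1}$, we conclude that $0\in P$.

Suppose that the system with $r'$ direction vectors has a solution with $x=0$. Each coordinate $X$ of each curve (14) is a linear combination of $1,t,\varphi_1,\dots,\varphi_{r'}$, and each of these functions is negligible against the next as $t\to\infty$. Let $\operatorname{ord}X$ be the largest $k\ge1$ for which $\varphi_k$ has a nonzero coefficient, or $0$ if there is none. If $0\le\Lambda=O(t)$, then

$$\Lambda Y\ge X^2\ \text{ and }\ \operatorname{ord}X\ge1\quad\Longrightarrow\quad\operatorname{ord}Y>\operatorname{ord}X,\tag{16}$$

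because $Y/|X|\ge|X|/\Lambda\to\infty$.

Let $(\Lambda^j,X^j_0,\dots,X^j_{n-1})$ be the curve of $B^j$. It satisfies the homogenized inequalities of $B^j$. The sum of all $p$ curves is $t(1,0)$ plus a constant vector. Their $x_0$-coordinates are nonnegative, and hence bounded. For every set other than $B^{n-1}$ this coordinate equals the homogenizing one, so $\Lambda^{n-1}=t+O(1)$. Now $X^{n-1}_0X^{n-1}_1\ge(\Lambda^{n-1})^2$ gives $\operatorname{ord}X^{n-1}_1\ge1$. Repeated use of (16) gives $\operatorname{ord}X^{n-1}_{n-1}\ge n-1$.

Let $b<j\le n-1$, and proceed downward in $j$. The coordinate $x_j$ is nonnegative on every set except $B^{j-1}$. Thus $-X^{j-1}_j\ge X^j_j-O(1)$, and so $\operatorname{ord}X^{j-1}_j\ge\operatorname{ord}X^j_j$. Applying (16) to the $j-1$ quadratic inequalities of $B^{j-1}$ yields

$$\operatorname{ord}X^{j-1}_{j-1}\ge\operatorname{ord}X^j_j+(j-1).$$

Therefore $r'\ge\operatorname{ord}X^b_b\ge(n-1)+\dots+b=r$. ∎

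Now let $K^1_A$ and $K^2_B$ be two families of sets, with closed convex hulls $P_{A,B}$. A *separable description with $M$ equations* is a system

$$(x,y^1)\in Q^1_A,\qquad(x,y^2)\in Q^2_B,\qquad E_0x+E_1y^1+E_2y^2=q\in\mathbb R^M,\tag{17}$$

with fixed $E_0,E_1,E_2,q$, whose projection is $P_{A,B}$ for all $A,B$. It is *semialgebraic* if the first two conditions are semialgebraic in $(A,x,y^1)$ and $(B,x,y^2)$. Neither convexity nor closedness is required. For semialgebraic families of linear matrix inequalities, Theorem 1 with $\varphi(t)=t^2$ gives such a description with $M=n^2+1$. The following converse is a fooling-set argument, as used in communication complexity.

**Theorem 4.** *For $n\ge3$ there are two semialgebraic families of sets in $\mathbb R^n$, defined by linear matrix inequalities, for which every semialgebraic separable description has $M\ge\lfloor(n-1)^2/4\rfloor$.*

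*Proof.* Let $k\equiv\lfloor(n-1)/2\rfloor$ and $m\equiv n-1-k$. For $A,B\in\mathbb R^{m\times k}$, put

$$K^1_A\equiv\{(x_0,u,Au):x_0\ge0,\ x_0u_1\ge1,\ u\in T_k\},\qquad K^2_B\equiv\{(1,u,Bu):u\in\mathbb R^k\}.$$

We claim that $0\in P_{A,B}$ if and only if $A=B$. If $A=B$, then $\operatorname{lin}P_{A,B}$ contains every $(0,u,Au)$. So $P_{A,B}$ contains $(x_0,0,0)$ for all $x_0>0$, and hence contains $0$.

If $A\ne B$, choose a row vector $\beta$ such that $\gamma\equiv\beta(A-B)$ is nonzero and its last nonzero entry is $\gamma_h=2$. On $T_k$ we have $0\le u_j\le1+\sqrt{u_h}$ for $j<h$. It follows that $\gamma u\ge u_1-c$ on $T_k$, for some constant $c$. For $\tau>0$, the linear function $(x_0,u,z)\mapsto\tau x_0+\beta(z-Bu)$ equals $\tau$ on $K^2_B$. On $K^1_A$ it is at least $\tau x_0+u_1-c\ge2\sqrt\tau-c$. For large $\tau$ it separates $0$ from $P_{A,B}$, which proves the claim.

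By semialgebraic choice, select a solution $(y^1(A),y^2(A))$ of (17) with $x=0$ and $B=A$ that depends semialgebraically on $A$. If $E_1y^1(A)=E_1y^1(B)$, then $(y^1(A),y^2(B))$ shows that $0\in P_{A,B}$, so $A=B$. Thus $A\mapsto E_1y^1(A)$ is an injective semialgebraic map from $\mathbb R^{mk}$ to $\mathbb R^M$. Such maps preserve dimension [3, Sect. 2.8], so $M\ge mk=\lfloor(n-1)^2/4\rfloor$. ∎

Next we show that Theorem 2 does not extend to all semialgebraic functions, even if the system may be tailored to the instance. The obstruction is the one found by Fawzi [7] and generalized by Saunderson [17]. Our observation is that taking a closed hull can create it.

**Proposition 4.** *There are two sets $K^1,K^2\subseteq\mathbb R^6$, represented by finite semialgebraic convex functions, such that $P$ is not the projection of any finite system of linear constraints, second-order cone constraints and constraints $\hat g(a(u))\le b(u)$, where $g$ is a component of $G^1$ or $G^2$ and $a,b$ are affine.*

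*Proof.* Identify $\mathbb R^5$ with the symmetric $3\times3$ matrices of trace one. Let

$$K^1\equiv\{(X,s):X\succ0,\ \operatorname{tr}X^{-1}\le s\},\qquad K^2\equiv\{\tfrac13\mathrm{Id}\}\times\mathbb R.$$

Then $P=\{X:X\succeq0\}\times\mathbb R$. Represent $K^2$ by affine functions. Represent $K^1$ by $g(x)\equiv\gamma(x-\bar x)-1$, where $\bar x\in\operatorname{int}K^1$ and $\gamma$ is the gauge of $K^1-\bar x$. Then $\hat g(\lambda,x)\le z$ if and only if $\lambda\ge0$ and $(\lambda+z,x+z\bar x)\in C(K^1)$.

A system of the stated kind thus consists of finitely many conditions $a_j(u)\in D_j$, where $a_j$ is affine and $D_j$ is $\mathbb R_+$, a second-order cone or $C(K^1)$. Every nonzero proper face of these cones is a ray. For $C(K^1)$ this holds because $K^1_\infty$ is a ray and the boundary of $K^1$, being the graph of a strictly convex function, contains no segment.

Suppose that the system projects onto $P$. For $k\in\mathbb N$, let $z_k\equiv(1,k,k^2)^T$ and $X_k\equiv z_kz_k^T/\|z_k\|^2$, and let $u_k$ be a solution projecting to $(X_k,0)$. Pass to an infinite set of indices on which, for each $j$, the minimal faces of $D_j$ containing the points $a_j(u_k)$ are either all equal or pairwise distinct rays.

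Take three such indices $k,l,m$, and put $\bar u\equiv(u_k+u_l)/2$. The minimal face containing $a_j(\bar u)$ is the common face in the first case and $D_j$ in the second. In either case it contains $a_j(u_m)$, and $a_j(\bar u)$ is in its relative interior. Hence $\bar u+\epsilon(\bar u-u_m)$ is a solution for small $\epsilon>0$, and so

$$(1+\epsilon)(X_k+X_l)/2-\epsilon X_m\succeq0.$$

This fails on a nonzero vector orthogonal to $z_k$ and $z_l$, because $z_k,z_l,z_m$ are linearly independent. ∎

Finally, for arbitrary convex sets the scale in Theorem 1 must depend on the family. Indeed, no system that is closed jointly in its variables and its data covers all cases.

**Proposition 5.** *There are a closed convex cone $K^1\subseteq\mathbb R^3$ and lines $K^2_s$, depending continuously on $s\in\mathbb R$, such that $\{(s,x):x\in\operatorname{cl\,conv}(K^1\cup K^2_s)\}$ is not the projection of a closed subset of any finite-dimensional space. In particular, no single scale makes (11)–(13) exact for all $s$.*

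*Proof.* Enumerate the rationals as $q_1,q_2,\dots$, and put $f(s)\equiv\sum_j2^{-j}(|s-q_j|-|q_j|)$. This function is convex. Its right derivative $f'_+$ is upper semicontinuous and jumps at every rational. Let $K^1\equiv C(\operatorname{epi}f)$, $d(s)\equiv(1,s,f(s))$ and $K^2_s\equiv\mathbb Rd(s)$. The closed hull is $P_s=\operatorname{cl}(K^1+\mathbb Rd(s))$.

We have $(0,1,\sigma)\in P_s$ if and only if $\sigma\ge f'_+(s)$. For sufficiency, note that $P_s$ contains $(0,0,1)$ and $(d(s+h)-d(s))/h$ for all $h>0$. For necessity, note that the linear function $x_3-f(s)x_1-f'_+(s)(x_2-sx_1)$ is nonnegative on $K^1$ and vanishes at $d(s)$.

A projection of a closed set is a countable union of compact sets. If the set in the statement were such a union, the same would be true of $\{(s,\sigma):\sigma\ge f'_+(s)\}$. It would then be true of the intersection with the closed set $\{(s,\sigma):\sigma\le f'_+(s)\}$, which is the graph of $f'_+$. By Baire's theorem, the projection of one compact piece of this graph would contain an interval. A function with compact graph is continuous, and this contradicts the jumps of $f'_+$.

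For the last assertion, describe $K^2_s$ by $x_2=sx_1$ and $x_3=f(s)x_1$. With a fixed scale, (11)–(13) then defines a closed set jointly in $s$ and the variables. ∎

## 5. Applications and conclusions

Under the hypotheses of Theorem 1 or 2, minimizing a closed convex function over $P$ becomes a convex program whose optimal solutions project onto exactly the minimizers over $P$. This matters in cut generation, where one seeks the point of $P$ nearest to a given $\bar x$. In example (3) with $\bar x=(-1,0)$, the program built on (2) has no optimal solution. The program built on (11)–(13) has one, and it yields the cut $x_1\ge0$.

Our results concern representation, and we make no claim about the cost of evaluating (10). Two questions remain. Theorem 4 determines the number of linking equations up to a constant factor for two sets, but for many sets the bounds are $\Omega(n^2)$ and $O(n^3)$. It would also be useful to know which other classes of functions admit a finite system like that of Theorem 2.

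## Appendix. Growth of the enlargements

*Proof of Proposition 3.* Parts 1 and 2 rest on the following observation. Let $C'$ be a closed convex cone containing $C+\mathbb Re$, and let $w\in C$. Suppose that for each $\epsilon>0$ there is $c_\epsilon\geq 0$ such that

$$z+\epsilon w+c_\epsilon t^\delta e\in C\qquad\text{whenever }t\ge1,\ z\in C',\ \|z\|\le t.\tag{18}$$

Letting $\epsilon\to0$ shows that $C'=\operatorname{cl}(C+\mathbb Re)$. Fixing $\epsilon$ with $\epsilon\|w\|\le1$ shows that $\theta_{C,e}=O(t^\delta)$. If $C'$ belongs to the same class of cones as $C$, the argument can be repeated along any sequence.

1\. The cone $C(D)$ has the form $C=\{y:M(y)\succeq0\}$ with $M$ linear. Let $Y\equiv\operatorname{span}C$ and $w\in\operatorname{ri}C$. For $y\in C$ we have $w-\eta y\in C$ for some $\eta>0$, so $\ker M(w)\subseteq\ker M(y)$. By linearity this holds for all $y\in Y$. Restricting the matrices to the range of $M(w)$, we may assume that $C=\{y\in Y:M(y)\succeq0\}$ and $M(w)\succ0$.

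Put $U\equiv\ker M(e)$, and let $C'$ consist of the $y\in Y$ for which the quadratic form $M(y)$ is nonnegative on $U$. This cone contains $C+\mathbb Re$ and is again defined by a linear matrix inequality. For $z\in C'$ with $\|z\|\le t$, split $M(z+\epsilon w+Te)$ into blocks along $U\oplus U^\perp$. The first diagonal block dominates the positive definite matrix $\epsilon M(w)|_U$. The off-diagonal block is independent of $T$ and has norm $O(t)$. The second diagonal block has least eigenvalue at least $cT-O(t)$, with $c>0$. Taking the Schur complement gives (18) with $\delta=2$.

2\. Let $C=C(D)$ and $e=(0,d)$, so that $d\in D_\infty$. Each defining polynomial $g$ is nonincreasing along every line with direction $d$. A nonincreasing convex polynomial in one variable is affine. Hence $g(x+\tau d)=g(x)+\tau\hat g(e)$ for all $x$ and $\tau$, with $\hat g(e)\le0$. In particular $C'\equiv C(D')$ contains $C+\mathbb Re$.

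Take $w=(1,\bar x)$ with $\bar x\in D$. For $z\in C'$ with $\|z\|\le t$, the point $(\lambda,x)\equiv z+\epsilon w$ lies in $C'$ and has $\lambda\ge\epsilon$. For a constant $c$ and every defining polynomial $g$,

$$\hat g(\lambda,x)\le c\,\frac{(\lambda+\|x\|)^\delta}{\lambda^{\delta-1}}=O(t^\delta).$$

Adding $Te$ changes $\hat g$ by $T\hat g(e)$. The retained inequalities therefore remain satisfied, and the deleted ones hold once $T\ge c_\epsilon t^\delta$ for a suitable $c_\epsilon$. This is (18).

3\. A step with $C_{k+1}=C_k$ has $\theta_{C_k,e_k}=0$ and can be omitted from the sequence. Every other step increases the lineality space, which lies in $H$. So we may assume $k<n$.

The graph of $\theta\equiv\theta_{C_k,e_k}$ is defined by a first-order formula in terms of $D$ and $e_0,\dots,e_k$. By quantifier elimination [3], it is described by polynomials whose number and degrees are bounded in terms of $n$ and the number and degrees of those describing $D$. The graph has empty interior, so the product of the nonzero ones among these polynomials vanishes on it. Let $N\ge2$ bound the degree of this product. Cauchy's bound on the roots of a polynomial gives $\theta(t)\le ct^N$ for large $t$. Since $\theta$ is finite and nondecreasing, $\theta=O(t^N)$.

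4\. The same formula shows that $\theta$ is definable in $\mathbb R_{\mathrm{an},\exp}$. By a theorem of van den Dries and Miller [6], every function of one variable definable in this structure is eventually bounded by a fixed iterate of the exponential. The stated scale eventually exceeds each such iterate, and monotonicity of $\theta$ concludes the proof as before. ∎

## References

1. Balas, E. (1985): Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. SIAM J. Algebraic Discrete Methods **6**, 466–486
2. Belousov, E.G., Klatte, D. (2002): A Frank–Wolfe type theorem for convex polynomial programs. Comput. Optim. Appl. **22**, 37–48. (Background for the classical recession property of convex polynomials, and the deletion of constraints, used in Proposition 3(2).)
3. Bochnak, J., Coste, M., Roy, M.-F. (1998): Real Algebraic Geometry. Springer, Berlin
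4. Borwein, J.M., Wolkowicz, H. (1981): Regularizing the abstract convex program. J. Math. Anal. Appl. **83**, 495–530
5. Ceria, S., Soares, J. (1999): Convex programming for disjunctive convex optimization. Math. Program. **86**, 595–614
6. van den Dries, L., Miller, C. (1994): On the real exponential field with restricted analytic functions. Israel J. Math. **85**, 19–56
7. Fawzi, H. (2019): On representing the positive semidefinite cone using the second-order cone. Math. Program. **175**, 109–118
8. Gouveia, J., Netzer, T. (2011): Positive polynomials and projections of spectrahedra. SIAM J. Optim. **21**, 960–976
9. Helton, J.W., Nie, J. (2009): Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. SIAM J. Optim. **20**, 759–791
10. Hu, H. (2026): An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757
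11. Liu, M., Pataki, G. (2018): Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. Math. Program. **167**, 435–480
12. Lourenço, B.F., Muramatsu, M., Tsuchiya, T. (2016): A structural geometrical analysis of weakly infeasible SDPs. J. Oper. Res. Soc. Japan **59**, 241–257
13. Lourenço, B.F., Muramatsu, M., Tsuchiya, T. (2018): Facial reduction and partial polyhedrality. SIAM J. Optim. **28**, 2304–2326
14. Lubin, M., Vielma, J.P., Zadik, I. (2022): Mixed-integer convex representability. Math. Oper. Res. **47**, 720–749
15. Ramana, M.V. (1997): An exact duality theory for semidefinite programming and its complexity implications. Math. Program. **77**, 129–162
16. Rockafellar, R.T. (1970): Convex Analysis. Princeton University Press, Princeton
17. Saunderson, J. (2020): Limitations on the expressive power of convex cones without long chains of faces. SIAM J. Optim. **30**, 1033–1047
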